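\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\allowdisplaybreaks[1]

\begin{document}
\title{Cell Sizes of Scale-invariant Multi-resolution Scalar Quantizers, and Gaussian Error at Every Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a multi-resolution quantizer, every coarse output is a function of every finer one. We determine which cell size distributions on $(0,\infty)$ a scale-invariant multi-resolution scalar quantizer can have. With shared randomness, they are exactly the mixtures of the distributions of Li's biased binary quantizers. For deterministic centered quantizers, we give a necessary and sufficient condition when the distribution has compact support in $(0,\infty)$. This proves a conjecture of Li. We then characterize the symmetric unimodal noises, with a finite logarithmic moment, that one randomized multi-resolution quantizer can produce exactly at every scale, at the same asymptotic rate as the best scalar quantizer designed for that scale alone. Gaussian noise is among them. So is any such noise that is a coordinate of a rotation-invariant random vector in six dimensions, and six cannot be lowered. We also find the optimal tradeoff between entropy and $L^p$ error for scale-invariant multi-resolution scalar quantizers.
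\end{abstract}

\section{Introduction}

A multi-resolution quantizer is a family $\{Q_s\}_{s>0}$ of quantizers whose cells are nested, so that a quantized number can be made coarser without access to the original. Li \cite{li} asked for such a family that behaves in the same way at every step $s$. He measured a quantizer by the distribution of the size of the cell containing a random input, and required this distribution to depend on $s$ only through scaling. His biased binary multi-resolution quantizer (BBMRQ) achieves this by cutting every cell longer than $s$ in a fixed ratio $\alpha:1-\alpha$. He proved a necessary condition on the cell size distribution, showed that the log-uniform distribution on $[1/2,1]$ gives the best tradeoff between the number of cells and the error, and conjectured that this distribution cannot be attained exactly. This leaves open which distributions are possible.

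The question has an operational meaning, because the cell size distribution determines the distribution of the error. With shared randomness, a scalar quantizer can have an error that is exactly Gaussian for every input. The most efficient such quantizer uses a particular cell size distribution \cite{wilson,hegazy}. Suppose that a number is relayed over links of decreasing capacity, and that node $i$ requantizes it with error variance $s_i^2$. If the quantizers are independent, the variances add up. If they belong to one multi-resolution family, the final variance is only $\max_i s_i^2$. Can the efficient quantizers be nested in this way? For uniform error they cannot, since the efficient quantizer then has cells of one size.

We obtain the following results for scalar quantizers.
\begin{itemize}
\item A distribution on $(0,\infty)$ is attained by a randomized scale-invariant multi-resolution quantizer if and only if it is a mixture, over the bias and the scale, of BBMRQ distributions. These are also the distributions that deterministic quantizers can approach (Theorem~\ref{thm:mix}).
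\item A distribution with compact support in $(0,\infty)$ is attained by a deterministic centered quantizer, in the sense of \cite{li}, if and only if it is a non-lattice mixture whose density is locally bounded away from zero between its endpoints (Theorem~\ref{thm:det}). Li's conjecture is a special case.
\item Nesting costs no rate for Gaussian error. The same holds for a coordinate of any rotation-invariant random vector in $\mathbb{R}^6$ with a finite logarithmic moment. It fails for a coordinate of a uniform point on the unit sphere of $\mathbb{R}^5$ (Theorem~\ref{thm:noise}).
\item The log-uniform distribution is optimal under entropy coding as well. At equal entropy, a scale-invariant multi-resolution quantizer has at least $3/(4\ln2)\approx1.082$ times the asymptotic mean squared error of a uniform quantizer, and this is sharp (Theorem~\ref{thm:cx}).
\end{itemize}

The Gaussian quantizer is explicit. Let $h$ be the binary entropy function in nats. Draw $\theta\in(0,\pi/6)$ with density
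\begin{equation}
\frac{16}{\pi}\sin(3\theta)\sin\Big(\frac{\pi}{3}+\theta\Big)h(\alpha),\qquad\text{where }\alpha=\frac{\sin\theta}{\sin(\pi/3+\theta)},\label{eq:theta}
\end{equation}
and let $R$ be the norm of an independent standard Gaussian vector in $\mathbb{R}^6$. Use a dithered BBMRQ with bias $\alpha$, in which a cell is cut when it is longer than $2R\sin(\pi/3+\theta)s$. Then $Q_s(x)-x\sim\mathcal{N}(0,s^2)$ for every $x$ and every $s$. This is a statement about each resolution separately. We do not claim that the errors at different resolutions are jointly Gaussian. Rates are measured, as in \cite{li,hegazy}, for an input uniform on a long interval, and are compared with those of other scalar quantizers.

Section~\ref{sec:def} contains the definitions, and Section~\ref{sec:rates} discusses rates. Section~\ref{sec:rand} states the main results for randomized quantizers and gives the constructions. Section~\ref{sec:det} does the same for deterministic quantizers. The converse parts are proved in Section~\ref{sec:conv}.

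\subsection{Previous Work}

Successive refinement was studied by Equitz and Cover \cite{equitz}, and multi-resolution quantizers for a known source were designed in, for example, \cite{brunk,effros}. The closest work to ours is \cite{li}. The splitting rule of the BBMRQ goes back to Kakutani \cite{kakutani}, and versions with several types of cells were studied by Smilansky \cite{smilansky}. Following one tagged cell by renewal theory is a standard method for fragmentation processes \cite{bertoin}, and is also the method of \cite{li}. Our mixture formula is a form of the level crossing identity of queueing theory \cite{brill}.

Quantizers with a prescribed unimodal error at one resolution come from Wilson's layered multishift coupler \cite{wilson}. They were applied to compression by Agustsson and Theis \cite{agustsson}, and proved optimal by Hegazy and Li \cite{hegazy}. See \cite{flamich} for a survey. Quantizers with independent random thresholds, analyzed by Goyal \cite{goyal}, are naturally nested, and on the whole line they have Laplace error.

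Li and Anantharam \cite{liananth} coupled Brownian motions from all starting points so that each pair coalesces almost as fast as possible, and showed that exact optimality for all pairs is impossible. Their problem prescribes the law of the whole path, while ours prescribes its marginals. The idea that the Gaussian case might be solvable came from the Rayleigh distribution of the gaps between coalescing Brownian particles \cite{arratia,doering}. Our proofs do not use that process.

\section{Multi-resolution Quantizers and Splitting Measures\label{sec:def}}

We write $|S|$ for the Lebesgue measure of $S$. A \emph{quantizer} is a measurable map $Q:\mathbb{R}\to\mathbb{R}$ with countable range, and its \emph{cells} are its level sets. It is \emph{centered} if the cells are bounded intervals and each is mapped to its midpoint. The deterministic notions in the next two definitions are those of \cite{li}.

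\begin{defn}
A \emph{multi-resolution quantizer (MRQ)} is a family $\{Q_s\}_{s>0}$ of quantizers with $Q_t\circ Q_s=Q_t$ for $t\ge s$. A \emph{randomized} quantizer or MRQ depends, in a jointly measurable way, on a random seed that is independent of the input and known to all parties.
\end{defn}

The partitions of an MRQ become finer as $s$ decreases. Conversely, nested countable partitions into bounded intervals define a centered MRQ.

\begin{defn}
For a bounded interval $W$ and $X\sim\mathrm{Unif}(W)$, let $F_{Q,W}$ be the cdf of $|C\cap W|$, where $C$ is the cell of $Q$ containing $X$. Let $F$ be a cdf with $F(0)=0$. An MRQ is \emph{asymptotically scale-invariant} with \emph{cell size cdf} $F$ if, for each $s>0$,
\[
F_{Q_s,W}\to F(\cdot/s)\quad\text{as }|W|\to\infty
\]
in the L\'evy metric, uniformly over the position of $W$. A randomized MRQ is \emph{scale-invariant in the mean} with cell size cdf $F$ if $\E F_{Q_s,[-L,L]}\to F(\cdot/s)$ weakly as $L\to\infty$, for each $s>0$.
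\end{defn}

The first property implies the second. Throughout the paper, cell size cdfs have no mass at zero.

Consider cutting a cell into two pieces of sizes $u,v>0$. We always write $w=u+v$. The total length of the cells of size at most $\gamma$ then increases by
\begin{align}
B_{u,v}(\gamma)&:=u\one\{u\le\gamma\}+v\one\{v\le\gamma\}-w\one\{w\le\gamma\}\label{eq:B}\\
&\phantom{:}=u\one\{u\le\gamma<w\}+v\one\{v\le\gamma<w\}.\nonumber
\end{align}
We have $\int B_{u,v}(\gamma)\,\dd\gamma/\gamma=w\,h(u/w)$. Let $F_{u,v}$ be the cdf with density $B_{u,v}(\gamma)/(w\,h(u/w)\,\gamma)$. This is the cdf $F_{\mathrm{bias},\alpha}$ of \cite{li} with $\alpha=u/w$, scaled by $w$.

\begin{defn}
For a Borel measure $K$ on $(0,\infty)^2$, put
\[
\psi_K(\gamma):=\int B_{u,v}(\gamma)\,K(\dd u,\dd v).
\]
We call $K$ a \emph{splitting measure} of $F$ if $F$ has density $\psi_K(\gamma)/\gamma$. We call $K$ \emph{lattice} if there is $\lambda>1$ such that $w/u$ and $w/v$ are integer powers of $\lambda$ for $K$-almost every $(u,v)$.
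\end{defn}

Thus $F$ has a splitting measure if and only if it is a mixture of the cdfs $F_{u,v}$. The mixing distribution is $w\,h(u/w)K(\dd u,\dd v)$. A cdf may have many splitting measures.

\section{Quantities of Interest\label{sec:rates}}

For $\Gamma\sim F$, the R\'enyi entropy rates of \cite{li} are
\[
R_1(F)=-\E\log_2\Gamma,\qquad R_\eta(F)=\frac{1}{1-\eta}\log_2\E\Gamma^{\eta-1}\quad(\eta\ne1).
\]
Here $R_0$ measures the number of cells per unit length, and $R_1$ measures the entropy of the output. The asymptotic $L^p$ error is at least $\E(\Gamma/2)^p/(p+1)$, a function of $R_{p+1}$, with equality for centered quantizers \cite[Proposition 7]{li}.

Now suppose that the error distribution is prescribed. By Khinchin's representation, a random variable $N$ with a symmetric unimodal density can be written as
\[
N=\Gamma U,\qquad U\sim\mathrm{Unif}[-1/2,1/2],
\]
where $\Gamma>0$ is independent of $U$ and has a uniquely determined law. We call $\Gamma$ the \emph{width} of $N$. By a \emph{noise} we mean such an $N$ with $\E|\ln\Gamma|<\infty$, or equivalently $\E\big|\ln|N|\big|<\infty$.

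\begin{defn}
A randomized quantizer $Q$ \emph{simulates} $N$ if $Q(x)-x$ has the law of $N$ for every $x\in\mathbb{R}$. Its \emph{rate} is
\[
\limsup_{L\to\infty}\big(H(Q(X)\mid\text{seed})-\log_2(2L)\big),\qquad X\sim\mathrm{Unif}[-L,L].
\]
\end{defn}

The following lower bound is due to Hegazy and Li \cite{hegazy}, who also showed that it is attained for each noise. We include a proof because we need the case of equality.

\begin{prop}\label{prop:single}
If $Q$ simulates a noise with width $\Gamma$, then its rate is at least $-\E\log_2\Gamma$. If equality holds, then $\E F_{Q,[-L,L]}$ converges weakly to the cdf of $\Gamma$.
\end{prop}

\begin{IEEEproof}
Let $\gamma_L$ be the measure of the cell of $X$ within $[-L,L]$, so that $H(Q(X)\mid\text{seed})=\log_2(2L)-\E\log_2\gamma_L$. Put $m_L(t)=\E\min\{1,t/\gamma_L\}$ and $m(t)=\E\min\{1,t/\Gamma\}$. Given the seed and the output, $X$ is uniform on a set of measure $\gamma_L$. Hence
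\[
m(t)=\PP(|N|\le t/2)=\PP(|Q(X)-X|\le t/2)\le m_L(t).
\]
If the entropy is finite, Fubini's theorem gives
\[
\E\ln\Gamma-\E\ln\gamma_L=\int_0^\infty(m_L(t)-m(t))\frac{\dd t}{t}\ge0.
\]
This proves the bound. If equality holds, the integral tends to zero, and so the nondecreasing functions $m_L$ converge pointwise to $m$. They are concave, so their right derivatives converge wherever $m$ is differentiable. It remains to note that $\PP(\gamma_L\le t)=m_L(t)-t\,m_L'(t+)$, and likewise for $\Gamma$.
\end{IEEEproof}

\begin{defn}
A noise $N$ with width $\Gamma$ is \emph{refinable} if there is a randomized MRQ such that, for every $s>0$, $Q_s$ simulates $sN$ at the optimal rate $-\E\log_2(s\Gamma)$.
\end{defn}

\section{Randomly Biased Multi-resolution Quantizer\label{sec:rand}}

We begin with the two main results on randomized quantizers.

\begin{thm}\label{thm:mix}
For a cdf $F$ on $(0,\infty)$, the following are equivalent.
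\begin{enumerate}
\item[(a)] $F$ has a splitting measure.
\item[(b)] $F$ is the cell size cdf of a randomized MRQ that is scale-invariant in the mean.
\item[(c)] $F$ is a weak limit of cell size cdfs of asymptotically scale-invariant centered MRQs.
\end{enumerate}
The MRQ in (b) may be taken to be centered.
\end{thm}

\begin{thm}\label{thm:noise}
\leavevmode
\begin{enumerate}
\item A noise is refinable if and only if the cdf of its width has a splitting measure.
\item If $Z$ is a rotation-invariant random vector in $\mathbb{R}^6$ with $\E\big|\ln\|Z\|\big|<\infty$, then its first coordinate is refinable.
\item For $k\ge0$, the noise with density proportional to $(1-x^2)^k$ on $[-1,1]$ is refinable if and only if $k\ge3/2$.
\end{enumerate}
\end{thm}

Part 2 covers the Gaussian distribution. It also covers the Laplace, logistic, Student and symmetric stable distributions, which are scale mixtures of Gaussians. A coordinate of a uniform point on the unit sphere of $\mathbb{R}^D$ has the density in part 3 with $k=(D-3)/2$. So six is the smallest dimension for which part 2 holds.

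This section proves (a)$\Rightarrow$(b) and the positive statements in Theorem~\ref{thm:noise}. The implication (a)$\Rightarrow$(c) is proved in Section~\ref{sec:det}, and the rest in Section~\ref{sec:conv}. We use the following construction.

\begin{defn}
Let $K$ be a splitting measure. The \emph{randomly biased MRQ} is defined as follows. Draw $(u,v)$ from $w\,h(u/w)K(\dd u,\dd v)$ and put $\alpha=u/w$. Let $\cdots<\tau_0<\tau_1<\cdots$ be a stationary renewal process on $\mathbb{R}$ with marked gaps. A generic gap is marked ``left'' and has length $-\ln\alpha$ with probability $\alpha$. Otherwise it is marked ``right'' and has length $-\ln(1-\alpha)$.

There is a unique sequence of half-open intervals $I_n$, of lengths $e^{-\tau_n}$ and shrinking to the origin, such that $I_{n+1}$ is the left or right part of $I_n$ according to the mark of $(\tau_n,\tau_{n+1})$. Almost surely both marks occur infinitely often in each direction, so these intervals contain the origin and exhaust $\mathbb{R}$. Cut each $I_n\setminus I_{n+1}$ recursively in the ratio $\alpha:1-\alpha$. This gives a binary tree of intervals. Let $Q_s(x)$ be the midpoint of the largest interval of the tree that contains $x$ and has length at most $ws$.
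\end{defn}

\begin{prop}\label{prop:rb}
Let $K$ be a splitting measure of $F$. For every $x\in\mathbb{R}$ and $s>0$, the cell of $x$ in the randomly biased MRQ has length $s\Gamma$ with $\Gamma\sim F$, and $Q_s(x)-x=s\Gamma U$ with $U\sim\mathrm{Unif}[-1/2,1/2]$ independent of $\Gamma$. The MRQ is scale-invariant in the mean with cell size cdf $F$. If $\E|\ln\Gamma|<\infty$, the rate of $Q_s$ is $-\E\log_2(s\Gamma)$.
\end{prop}

\begin{IEEEproof}
Condition on $(u,v)$, and first take $x=0$. The cell is $I_n$, where $\tau_n$ is the first renewal point at or after $-\ln(ws)$. The overshoot has the stationary density
\[
\frac{\alpha\one\{t<-\ln\alpha\}+(1-\alpha)\one\{t<-\ln(1-\alpha)\}}{h(\alpha)},\qquad t>0,
\]
so $|I_n|/s\sim F_{u,v}$. The later marks are i.i.d.\ and independent of $\tau_n$, and each selects a part with probability proportional to its length. Hence the position of the origin in $I_n$ is uniform, given $|I_n|$.

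Now fix any $x$, take $S>s$, and let $I$ be the cell of the origin at step $S$. Given $|I|$, the positions of $0$ and of $x$, measured from the left end of $I$, have laws within total variation distance $\min\{1,|x|/|I|\}$. For a point of $I$, this position and $|I|$ determine the cell length and the error at step $s$. Since $|I|\to\infty$ in probability as $S\to\infty$, the cell length and the error have the same joint law at $x$ as at $0$. Averaging over $(u,v)$ proves the first claim.

Let $X\sim\mathrm{Unif}[-L,L]$. Its cell length $s\Gamma$ is independent of $X$, and the length $\gamma_L$ of the cell within $[-L,L]$ satisfies $\min\{s\Gamma,L-|X|\}\le\gamma_L\le s\Gamma$. Thus $\gamma_L$ converges in law to $s\Gamma$. If $\E|\ln\Gamma|<\infty$, then dominated convergence gives $\E\ln(s\Gamma/\gamma_L)\to0$, because $(L-|X|)/L$ is uniform on $[0,1]$.
\end{IEEEproof}

This proves (a)$\Rightarrow$(b) in Theorem~\ref{thm:mix}, and the ``if'' statement in part 1 of Theorem~\ref{thm:noise}. If only steps $s\le s_0$ are needed, the renewal process can be dropped. One draws $\Gamma\sim F_{u,v}$, starts from a uniform quantizer with step $s_0\Gamma$ and a uniform offset, and cuts its cells as above.

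The dimension six comes from the following identity.

\begin{lem}\label{lem:six}
For $0<\gamma<1$,
\begin{equation}
\int_0^{\pi/6}B_{\sin\theta,\,\sin(\pi/3-\theta)}(\gamma)\sin(3\theta)\,\dd\theta=\gamma^3\sqrt{1-\gamma^2}.\label{eq:six}
\end{equation}
The integral vanishes for $\gamma\ge1$.
\end{lem}

\begin{IEEEproof}
We have $\sin\theta+\sin(\pi/3-\theta)=\sin(\pi/3+\theta)\le1$. By \eqref{eq:B}, the distributional derivative of $B_{u,v}$ is $u\delta_u+v\delta_v-w\delta_w$. Write $\gamma=\sin\phi$. As $\theta$ runs over $(0,\pi/6)$, the angles $\phi=\theta$, $\phi=\pi/3-\theta$ and $\phi=\pi/3+\theta$ run over $(0,\pi/6)$, $(\pi/6,\pi/3)$ and $(\pi/3,\pi/2)$. In the first two cases $\sin3\theta=\sin3\phi$, and in the third $\sin3\theta=-\sin3\phi$. So the left side of \eqref{eq:six} has derivative $\sin\phi\sin3\phi$ with respect to $\phi$ on all of $(0,\pi/2)$. The right side is $\sin^3\phi\cos\phi$, whose derivative is $3\sin^2\phi-4\sin^4\phi=\sin\phi\sin3\phi$. Both sides tend to zero as $\phi\to0$.
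\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:noise}, part 2 and the ``if'' statement of part 3]
For $k>0$, let $f$ be the density in part 3, and let $2A_k$ be the width of that noise. Then $A_k$ has density $-2\gamma f'(\gamma)$, which is proportional to $\gamma^2(1-\gamma^2)^{k-1}$ on $(0,1)$. In other words, $A_k^2\sim\mathrm{Beta}(3/2,k)$. For $k=3/2$ the density is $(16/\pi)\gamma^2\sqrt{1-\gamma^2}$. Lemma~\ref{lem:six} therefore gives a splitting measure for $A_{3/2}$, with mixing distribution \eqref{eq:theta}.

Mixtures of the cdfs $F_{u,v}$ are preserved under multiplication by an independent positive random variable. In part 2, $Z/\|Z\|$ is uniform on the sphere and independent of $\|Z\|$, so the width is $2\|Z\|A_{3/2}$. For $k>3/2$, $A_k^2$ has the law of $A_{3/2}^2$ times an independent $\mathrm{Beta}(3,k-3/2)$ variable. In both cases Proposition~\ref{prop:rb} applies.
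\end{IEEEproof}

These quantizers have a further optimality property that involves no limit. By Proposition~\ref{prop:rb},
\[
\PP(Q_s(x)\ne Q_s(y))=\E\min\Big\{1,\frac{|x-y|}{s\Gamma}\Big\}=\PP\big(|sN|\le|x-y|/2\big),
\]
which is the total variation distance between $x+sN$ and $y+sN$. So every pair of inputs is maximally coupled at every step.

\section{Deterministic Multi-resolution Quantizers\label{sec:det}}

An asymptotically scale-invariant MRQ must show the whole distribution $F$ in every long interval. It therefore cannot use one component of a mixture in one region and another component elsewhere. The components have to be combined inside every large cell.

Suppose that the support of $F$ has minimum $a>0$ and maximum $b<\infty$. Then any splitting measure $K$ is concentrated on the compact set $\{u,v\ge a,\ w\le b\}$, and hence is finite. By \eqref{eq:B}, $\psi_K$ is right-continuous and has bounded variation. In particular it depends only on $F$, and we denote it by $\psi$.

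\begin{thm}\label{thm:det}
Let $F$ be a cdf whose support has minimum $a>0$ and maximum $b<\infty$. Then $F$ is the cell size cdf of an asymptotically scale-invariant centered MRQ if and only if
\begin{enumerate}
\item[(i)] $F$ has a splitting measure that is not lattice, and
\item[(ii)] its density $\psi(\gamma)/\gamma$ is bounded away from zero on every compact subinterval of $(a,b)$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:logunif}
For $\lambda>1$, let $F$ be the cdf of $\lambda^V$, where $V\sim\mathrm{Unif}[0,1]$. Then $F$ has a splitting measure if and only if $\lambda$ is an integer. It is the cell size cdf of an asymptotically scale-invariant centered MRQ if and only if $\lambda$ is an integer and $\lambda\ge3$.
\end{cor}

\begin{IEEEproof}
Up to a constant factor, we need $\psi_K=\lambda\one_{[1,\lambda)}$. Differentiating gives $\int(\delta_u+\delta_v-\delta_w)\,\dd K=\lambda\delta_1-\delta_\lambda$. Since $\lceil u\rceil+\lceil v\rceil\ge\lceil w\rceil$, this forces $\lambda\ge\lceil\lambda\rceil$. If $\lambda$ is an integer, then $\sum_{j=1}^{\lambda-1}B_{1,j}=\lambda\one_{[1,\lambda)}$. For $\lambda\ge3$ this splitting measure has $w/u=2$ and $w/u=3$ among its ratios, so it is not lattice. For $\lambda=2$ the only pair with $u,v\ge1$ and $w\le2$ is $(1,1)$, so the only splitting measure is lattice.
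\end{IEEEproof}

After rescaling, the case $\lambda=2$ is \cite[Conjecture 12]{li}.

To prove sufficiency in Theorem~\ref{thm:det}, we construct a random cutting rule and then remove its randomness. The second step uses a balancing lemma in the spirit of Beck \cite{beck}. A \emph{run} is a set of consecutive indices.

\begin{lem}\label{lem:bal}
There are functions $\omega_k(n)$, $k\ge1$, with $\omega_k(n)/n\to0$ as $n\to\infty$ for each $k$, such that the following holds. Let $O_1,\dots,O_N$ be random variables, and let $\Delta_{i,k}$ be measurable functions with $|\Delta_{i,k}|\le1$ and $\E\Delta_{i,k}(O_i)=0$. Then the $O_i$ can be coupled so that, almost surely,
\[
\Big|\sum_{i\in I}\Delta_{i,k}(O_i)\Big|\le\omega_k(\#I)\qquad\text{for every $k$ and every run $I$.}
\]
\end{lem}

\begin{IEEEproof}
Put $M_l=4\cdot8^l$. We first show that any $M_l$ random vectors in $[-1,1]^l$ with mean zero can be coupled so that their sum lies in $[-M_l/2,M_l/2]^l$. Divide $[-1,1]^l$ into $8^l$ equal cubes, and let $p_{i,c}$ be the probability that vector $i$ lies in cube $c$. By the integrality of bipartite flows (see also \cite{gandhi}), $(p_{i,c})$ is the mean of a random $0$--$1$ matrix whose row sums are one and whose column sums are within one of their means. Use this matrix to assign cubes, and draw each vector from its conditional law in its cube. In each coordinate, the sum of the cube centers is within $8^l$ of its mean. Replacing vectors by centers changes the sum, and also its mean, by at most $M_l/8$. The total is $8^l+M_l/4=M_l/2$.

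Pad the sequence with zero terms, and divide the indices into nested blocks of lengths $n_l=M_1\cdots M_l$, with $n_0=1$. Inductively, couple the $M_l$ blocks of level $l-1$ inside each block of level $l$. Apply the previous paragraph to their sums for $k=1,\dots,l$, each divided by the bound already known for it, and keep the joint law within each smaller block. All means remain zero. For $l\ge k$, the $k$-th sum over a block of level $l$ is then at most $2^{k-l-1}n_l$ in absolute value. A run consists of whole blocks of level $l$ and at most $2n_l$ other terms. So we may take $\omega_k(n)=\min_{l\ge k}(2^{k-l-1}n+2n_l)$. Levels with $n_l>N$ give trivial bounds, so finitely many steps suffice.
\end{IEEEproof}

\begin{IEEEproof}[Proof of sufficiency in Theorem~\ref{thm:det}]
Let $K$ be a non-lattice splitting measure. We use the time $t=-\ln s$. The \emph{relative size} of a cell $C$ is $|C|/s$. Its logarithm increases at unit speed until the cell is cut.

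\emph{Step 1: a random rule.} Choose \emph{checkpoints} $a<c_1<\dots<c_r<b$, with $c_1<2a$ and $c_r>b-a$, such that
\begin{equation}
\int w\one\{c_i<w<c_{i+1}\}\,\dd K<\psi(c_i),\qquad1\le i<r.\label{eq:check}
\end{equation}
This is possible by (ii). Indeed, once the first and last checkpoints are fixed, $\psi$ has a positive lower bound between them, and the others can be placed so that each open gap has small mass. Put $c_{r+1}=\infty$ and
\begin{equation}
m_i=\int\big(u\one\{u\le c_i\}+v\one\{v\le c_i\}-w\one\{w<c_i\}\big)\dd K=\psi(c_i)+c_iK(w=c_i)>0.\label{eq:m}
\end{equation}

Whenever a cell has relative size $c_i$, including at its birth, it makes an independent random \emph{decision}. With probability
\[
m_i^{-1}\,w\,\one\{c_i\le w<c_{i+1}\}\,K(\dd u,\dd v),
\]
it will be cut in the ratio $u:v$ when its relative size is $w$. With the remaining probability it survives to the next checkpoint. By \eqref{eq:check} and \eqref{eq:m}, the survival probability is positive for $i<r$. It is zero for $i=r$, since $u,v\le b-a<c_r$. Each cut lowers the relative size by at least $a$, so only finitely many cuts of a cell happen at one time. The partition at time $t$ is the one obtained after all cuts at that time.

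\emph{Step 2: the rule produces $F$.} Start with one cell at a checkpoint, and follow the cell containing a uniform random point of it. At a cut, this tagged cell becomes the piece $u$ with probability $u/w$. The checkpoints that it visits form a Markov chain. The vector $(m_i)$ is stationary for this chain, because \eqref{eq:m} gives
\[
m_i=\Big(m_{i-1}-\int w\one\{c_{i-1}\le w<c_i\}\dd K\Big)+\int\big(u\one\{c_{i-1}<u\le c_i\}+v\one\{c_{i-1}<v\le c_i\}\big)\dd K,
\]
where $c_0=m_0=0$. Since all $m_i$ are positive, every state is recurrent. Every state leads to $r$ by survival, so the chain is irreducible.

The relative size of the tagged cell regenerates at visits to checkpoint $r$. A cycle has finite mean length, and makes $m_i/m_r$ visits to checkpoint $i$ on average. Hence its jumps from $w$ to $u$ have mean measure $u\,\dd K/m_r$, and its jumps from $w$ to $v$ have mean measure $v\,\dd K/m_r$. In a cycle, the relative size passes upward through a level $\gamma$ as often as it jumps downward across it. The mean number of passages is therefore $\psi(\gamma)/m_r$ for almost every $\gamma$, and the mean occupation measure of a cycle is $\psi(\gamma)\,\dd\gamma/(m_r\gamma)$.

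The length of a cycle is the logarithm of the factor by which the tagged cell shrinks in it. Suppose that it lies in $d\mathbb{Z}$ almost surely, for some $d>0$, and start at checkpoint $r$. From any checkpoint the chain can reach $r$ without a cut. So the logarithm of the accumulated factor lies in $d\mathbb{Z}$ at every visit to every checkpoint. The same is then true of each single cut, and $K$ is lattice, a contradiction.

A right-continuous regenerative process whose cycle length is non-lattice with finite mean converges in distribution to the normalized mean occupation measure of a cycle \cite[Theorem VI.1.2]{asmussen}. Thus, from each of the finitely many checkpoints, the relative size of the tagged cell converges in distribution to $F$.

\emph{Step 3: choosing the decisions.} Divide $\mathbb{R}$ into half-open \emph{root} intervals by the points $\pm2^n$, $n\ge0$. A root remains a single cell until its relative size reaches $c_r$. From then on it follows the rule of Step 1, with outcomes that we now fix. For any choice of outcomes, the result is a centered MRQ.

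Enumerate the pairs $(s,g)$, where $s>0$ is rational and $g$ belongs to a countable dense subset of the unit ball of $C[a,b]$. For such a pair, and a cell $C$ that makes a decision at a step at least $s$, put
\[
\Sigma(C)=\sum_{C'\subseteq C}|C'|\,g(|C'|/s),
\]
where $C'$ ranges over the cells at step $s$. Let $\Delta$ be the change in the expectation of $\Sigma(C)$, under the random rule, when the outcome of this decision is revealed. It has mean zero, and $|\Delta|\le2|C|$. For decisions at steps below $s$, put $\Delta=0$.

Let $\beta=1-a/b$, so that each piece has at most $\beta$ times the length of its parent. \emph{Layer} $(j,i)$ consists of the decisions at checkpoint $i$ by cells with length in $(\beta^{j+1},\beta^j]$. The cells in a layer are disjoint. Within a root, each layer is finite and is determined by the outcomes in lexicographically earlier layers. We treat the layers of each root in this order. In each one, list the decisions from left to right, apply Lemma~\ref{lem:bal} to the functions $\Delta/(2\beta^j)$, and fix outcomes that satisfy its conclusion.

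\emph{Step 4: uniform convergence.} Fix the $k$-th pair $(s,g)$ and $\epsilon>0$. Take $j_0$ very negative, discard the finitely many roots of length at most $\beta^{j_0}$, and consider the maximal cells of length at most $\beta^{j_0}$ in the other roots. Each has length at least $(a/b)\beta^{j_0}$. By Step 2, we can choose $j_0$ so that, for every such cell $C$, the expectation of $\Sigma(C)$ at its birth is within $\epsilon|C|$ of $|C|\int g\,\dd F$.

Let $W$ be an interval, and let $W'$ be the union of these cells that lie in $W$. Then $|W\setminus W'|$ is bounded independently of $W$. By telescoping, the actual value of $\Sigma(C)$ is its expectation at birth plus the sum of $\Delta$ over the decisions inside $C$. Only the finitely many layers with $j\ge j_0$ and $\beta^j\ge as$ contribute. In each of them, the $O(|W|)$ decisions inside $W'$ form one run in each root, and $W$ meets $O(\log|W|)$ roots. Since $\omega_k(n)=o(n)$, their total contribution is $o(|W|)$, uniformly in the position of $W$.

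As $\epsilon$ and $g$ are arbitrary, $F_{Q_s,W}\to F(\cdot/s)$ uniformly in the position of $W$, for every rational $s$. For $s_1<s<s_2$ we have $F_{Q_{s_2},W}\le F_{Q_s,W}\le F_{Q_{s_1},W}$, which extends the conclusion to all $s>0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (a)$\Rightarrow$(c) in Theorem~\ref{thm:mix}]
Restrict $K$ to $\{u,v\ge1/n,\ w\le n\}$, add a small positive multiple of Lebesgue measure on this set, and normalize. The resulting cdf satisfies (i) and (ii) of Theorem~\ref{thm:det}. It converges to $F$ as $n\to\infty$ if the multiples decrease fast enough.
\end{IEEEproof}

\section{Converse Results\label{sec:conv}}

We first show that the existence of a splitting measure passes to limits. Vague convergence means convergence against continuous functions of compact support, in $(0,\infty)$ or in $(0,\infty)^2$.

\begin{lem}\label{lem:closed}
Suppose that the measures $\mu_n=\psi_{K_n}(\gamma)\,\dd\gamma/\gamma$ converge vaguely to a finite measure $\mu$. Then every subsequence of $(K_n)$ has a further subsequence that converges vaguely to some $K$, and $\mu=\psi_K(\gamma)\,\dd\gamma/\gamma$.
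\end{lem}

\begin{IEEEproof}
For a continuous $g$ with $0\le g\le1$ and support in $[e^{-T},e^T]$, let $G(u,v)=\int gB_{u,v}\,\dd\gamma/\gamma$. This function is continuous, and $\int G\,\dd K_n=\int g\,\dd\mu_n$. For a given compact set of pairs, we can choose $g$ so that $G$ is positive on it. So the $K_n$ are locally bounded, and vaguely convergent subsequences exist.

It remains to bound the contribution of the pairs outside the compact set $\{u,v\ge e^{-M-1},\ w\le e^{M+1}\}$, where $M>T$. By symmetry take $u\le v$. Then
\[
G(u,v)\le2Tu+v\ln(1+u/v)\le(2T+1)u.
\]
If $G(u,v)>0$, then $u\le e^T$ and $w\ge e^{-T}$. If the pair is also outside the compact set, then $B_{u,v}\ge u$ on one of the intervals $[e^{-M-1},e^{-M}]$ and $[e^M,e^{M+1}]$. Call their union $J_M$. These pairs therefore contribute at most $(2T+1)\mu_n(J_M)$ to $\int G\,\dd K_n$. Since $\limsup_n\mu_n(J_M)\le\mu(J_M)\to0$ as $M\to\infty$, we obtain $\int G\,\dd K=\int g\,\dd\mu$.
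\end{IEEEproof}

\begin{IEEEproof}[Proof of (b)$\Rightarrow$(a) and (c)$\Rightarrow$(a) in Theorem~\ref{thm:mix}]
Assume (b). Fix $s,\delta>0$, and put $s'=se^{-\delta}$ and $W=[-L,L]$. Restrict all cells to $W$. From each cell of $Q_s$, remove one at a time the cells of $Q_{s'}$ of positive measure that it contains. (A measurable order is given by first hits of an independent uniform sequence in $W$.) This is a countable list of binary cuts. Let $K_W$ be the expectation of the measure that puts mass $s/|W|$ at $(u/s,v/s)$ for each cut into pieces of measures $u,v>0$. The sum of \eqref{eq:B} over the cuts telescopes, and the measure of the remainder tends to zero. Hence
\begin{equation}
\psi_{K_W}(\gamma)=\E F_{Q_{s'},W}(s\gamma)-\E F_{Q_s,W}(s\gamma)\longrightarrow F(e^\delta\gamma)-F(\gamma)\label{eq:KW}
\end{equation}
as $L\to\infty$, boundedly and at all continuity points of the two terms.

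Let $F_\delta$ be the cdf of $\Gamma e^{-\delta V}$, where $\Gamma\sim F$ and $V\sim\mathrm{Unif}[0,1]$ are independent. Its density is $(F(e^\delta\gamma)-F(\gamma))/(\delta\gamma)$. By Lemma~\ref{lem:closed}, $K_W/\delta$ has vague limit points, and each is a splitting measure of $F_\delta$. Since $F_\delta\to F$ as $\delta\to0$, a second application of the lemma gives (a). If (c) holds, each approximating cdf has a splitting measure by what we just proved, and the lemma gives (a) again.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the ``only if'' statements in Theorem~\ref{thm:noise}]
If $N$ is refinable, Proposition~\ref{prop:single} shows that the MRQ is scale-invariant in the mean, with the cdf of the width as its cell size cdf. Theorem~\ref{thm:mix} completes part 1.

For part 3, direct integration gives $\int_0^\infty B_{u,v}(\gamma)\gamma^{-2}\dd\gamma=1$ and
\[
\int_c^\infty B_{u,v}(\gamma)\frac{\dd\gamma}{\gamma^2}=\frac{B_{u,v}(c)}{c}+\one\{u>c\}+\one\{v>c\}-\one\{w>c\}.
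\]
So every $K$ satisfies
\[
\frac{\psi_K(c)}{c}\le\int_0^\infty(1+\one\{\gamma>c\})\psi_K(\gamma)\frac{\dd\gamma}{\gamma^2},
\]
which is the density bound of \cite[Theorem 10]{li}. For $k=0$ the width is constant, so it has no density and no splitting measure. For $k>0$, a splitting measure of $A_k$ would have $\psi_K$ proportional to $\gamma^3(1-\gamma^2)^{k-1}$. By continuity, the bound would then give
\[
2kc^2(1-c^2)^{k-1}\le1+(1-c^2)^k,\qquad0<c<1.
\]
For $k<1$ this fails as $c\to1$. At $c^2=3/4$ it reads $4^k+1-6k\ge0$. The left side is convex in $k$, equals $-1$ at $k=1$ and vanishes at $k=3/2$. So the bound also fails for $1\le k<3/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of necessity in Theorem~\ref{thm:det}]
By Theorem~\ref{thm:mix}, $F$ has a splitting measure, and in particular a density. Let $X$ be uniform on $W=[-L,L]$, and let $\gamma_s$ be the length of its cell within $W$ at step $s$. For fixed $S>1$, that cell at step $S$ is an interval $C$ of length at least $aS/2$, with probability tending to one as $L\to\infty$. Given $C$, the cdf of $\gamma_1$ is $F_{Q_1,C}$. Uniformity over the position of the interval therefore gives the following.

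\smallskip
$(\ast)$ For each $\epsilon>0$ and all large $S$, with probability tending to one as $L\to\infty$, the conditional cdf of $\gamma_1$ given the cell at step $S$ is within L\'evy distance $\epsilon$ of $F$.
\smallskip

We compare the steps $S$ and $1$ through $n$ intermediate transitions $s\to s'=se^{-\delta}$, where $\delta=(\ln S)/n$.

\emph{Condition (ii).} If it fails, then $\psi(c-)=0$ or $\psi(c+)=0$ for some $c\in(a,b)$, since $\psi$ has one-sided limits everywhere. Suppose that $\gamma_S\le cS$ and $\gamma_1>c$. Then $\gamma_s\le cs$ and $\gamma_{s'}>cs'$ for some transition. Since $\gamma_{s'}\le\gamma_s$, this implies $\gamma_s/s\in(ce^{-\delta},c]$ and $\gamma_{s'}/s'\in(c,ce^\delta]$. Hence
\[
\limsup_{L\to\infty}\PP(\gamma_S\le cS,\ \gamma_1>c)\le n\min\{F(c)-F(ce^{-\delta}),\ F(ce^\delta)-F(c)\}.
\]
The right side tends to $(\ln S)\min\{\psi(c-),\psi(c+)\}=0$ as $n\to\infty$. By $(\ast)$, the left side is close to $F(c)(1-F(c))>0$ for large $S$. This is a contradiction.

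\emph{Condition (i).} Suppose that all splitting measures of $F$ are lattice. Choose countably many of them whose supports together are dense in the union of all the supports. A mixture of these with positive weights is a splitting measure, so it is lattice with some base $\lambda$. The set of pairs allowed by this base is closed in $(0,\infty)^2$, so the same $\lambda$ works for every splitting measure of $F$. Put
\[
\chi(\gamma)=e^{2\pi i\log_\lambda\gamma},\qquad D(u,v)=u|\chi(u)-\chi(w)|+v|\chi(v)-\chi(w)|.
\]
Then $D$ is continuous and homogeneous of degree one, and its integral against every splitting measure of $F$ is zero. Also $D\le C_\lambda\min\{u,v\}$, because $v\ln(w/v)\le u$ and $u\ln(w/u)\le v$.

For $\delta<\ln2$, the splitting measures of $F_\delta$ are concentrated on the compact set $\mathcal{P}=\{u,v\ge a/4,\ w\le2b\}$. Let $\rho(\delta)$ be the supremum of $\int D\,\dd K$ over them. By Lemma~\ref{lem:closed}, $\rho(\delta)\to0$ as $\delta\to0$.

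Consider one transition and its measure $K_W$ from \eqref{eq:KW}. With probability tending to one, $as/2\le\gamma_{s'}\le\gamma_s\le2bs$. On this event, all the cuts leading from the first cell of $X$ to the second have $a/2\le w\le2b$, in units of $s$. If such a pair is outside $\mathcal{P}$, then $\min\{u,v\}\le B_{u,v}(a/4)$. The triangle inequality along these cuts gives
\[
\E|\chi(\gamma_s)-\chi(\gamma_{s'})|\le\int_{\mathcal{P}}D\,\dd K_W+C_\lambda\psi_{K_W}(a/4)+o(1).
\]
By \eqref{eq:KW}, the middle term tends to zero, and the first has upper limit at most $\delta\rho(\delta)$. Summing over the transitions and letting $n\to\infty$, we obtain $\E|\chi(\gamma_S)-\chi(\gamma_1)|\to0$ as $L\to\infty$, for every $S$. On the other hand, $|\int\chi\,\dd F|<1$ because $F$ has a density. By $(\ast)$, for large $S$ the conditional mean of $\chi(\gamma_1)$ given the cell at step $S$ has modulus bounded away from one, with probability tending to one. Since $|\chi(\gamma_S)|=1$, this is a contradiction.
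\end{IEEEproof}

Finally, Theorem~\ref{thm:mix} reduces lower bounds for all scale-invariant MRQs to bounds for the cdfs $F_{u,v}$. We use this to find the best tradeoff under entropy coding.

\begin{thm}\label{thm:cx}
Let $F$ be the cell size cdf of a randomized MRQ that is scale-invariant in the mean, and let $\Gamma\sim F$ satisfy $\E|\ln\Gamma|<\infty$. Then, for $U\sim\mathrm{Unif}[-1/2,1/2]$ and every convex $g:\mathbb{R}\to\mathbb{R}$,
\begin{equation}
\E g(\log_2\Gamma)\ge\E g(\E\log_2\Gamma+U).\label{eq:cx}
\end{equation}
In particular, for every $p>0$,
\begin{equation}
R_1(F)-R_{p+1}(F)\ge\frac1p\log_2\frac{2^{p/2}-2^{-p/2}}{p\ln2}.\label{eq:ent}
\end{equation}
Equality holds for the log-uniform distribution on $[1/2,1]$. This distribution is attained by a randomized MRQ and approached by asymptotically scale-invariant centered MRQs.
\end{thm}

\begin{IEEEproof}
First let $F=F_{u,v}$ with $\alpha=u/w\le1/2$, and put $\bar\alpha=1-\alpha$. The variable $T=\ln(w/\Gamma)$ has a nonincreasing density on $[0,-\ln\alpha]$, so its quantile function $q$ is convex with $q(0)=0$. Its mean is $m=(\alpha\ln^2\alpha+\bar\alpha\ln^2\bar\alpha)/(2h(\alpha))$, and
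\[
h(\alpha)(2m-\ln2)=\Big(\alpha\ln\frac1\alpha\Big)\ln\frac1{2\alpha}-\Big(\bar\alpha\ln\frac1{\bar\alpha}\Big)\ln(2\bar\alpha).
\]
We have $\ln(1/(2\alpha))\ge\ln(2\bar\alpha)\ge0$, since $4\alpha\bar\alpha\le1$. We also have $\alpha\ln(1/\alpha)\ge\bar\alpha\ln(1/\bar\alpha)$, since the difference is concave on $[0,1/2]$ and vanishes at both ends. Thus $m\ge(\ln2)/2$.

The function $t\mapsto q(t)-m-(t-1/2)\ln2$ on $[0,1]$ is therefore convex, is nonpositive at $0$, and has integral zero. So it is first nonpositive and then nonnegative. This single crossing of the quantile functions, with equal means, implies that $T$ dominates $m+U\ln2$ in the convex order \cite[Theorem 3.A.44]{shaked}. This is \eqref{eq:cx} for $F_{u,v}$.

In general, $F$ is a mixture of these cdfs by Theorem~\ref{thm:mix}. Apply \eqref{eq:cx} to each component, and then Jensen's inequality to the convex function $y\mapsto\E g(y+U)$. Taking $g(y)=2^{py}$ gives \eqref{eq:ent}. The log-uniform distribution on $[1/2,1]$ is $F_{1/2,1/2}$, so the last statement follows from Theorem~\ref{thm:mix}.
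\end{IEEEproof}

For $p=2$, the right side of \eqref{eq:ent} is $\frac12\log_2(3/(4\ln2))\approx0.057$ bits, whereas $R_1-R_3=0$ for a uniform quantizer. Taking $g(y)=2^{-y}$ in \eqref{eq:cx} shows that the same distribution minimizes $R_0-R_1$. Adding that bound to \eqref{eq:ent} recovers the bound on $R_0-R_{p+1}$ in \cite[Corollary 11]{li}.

\end{document}
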